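# THE ADJOINT ARC ALONG TAME VECTOR FIELDS IN BOLZA PROBLEMS CONVEX IN THE VELOCITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove necessary conditions for state-constrained problems of Bolza whose data are lower semicontinuous and convex in the velocity. The data need not be continuous in the state, and the normal cones to the state constraint may contain lines. Lipschitz continuity and pointedness are replaced by one constraint qualification: the vector fields along whose flows the data obey a one-sided Lipschitz estimate, together with the velocity variations available on the optimal arc, must uniformly generate the state space. We obtain a single bounded adjoint function satisfying Euler, Weierstrass and transversality conditions, and also a Hamiltonian condition if the Lagrangian is superlinear. Its component along each of these fields has bounded variation, although the function itself need not. The theorem contains that of Loewen and Rockafellar (1991). It also yields a maximum principle for convex, normally controllable dynamics that jump across a hypersurface, with no restriction on the set of contact times.

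## 1. Introduction

This paper concerns the problem

$$
\begin{aligned}
\text{minimize}\quad&\Lambda[x]:=l(x(a),x(b))+\int_a^bL(t,x(t),\dot x(t))\,dt\\
\text{subject to}\quad&x\in AC([a,b];\mathbb R^n),\qquad x(t)\in X(t)\quad\forall t\in[a,b].
\end{aligned}\tag{P}
$$

The functions $l$ and $L$ take values in $(-\infty,+\infty]$, so endpoint constraints and differential inclusions are included. The cost is $+\infty$ if the endpoint term is infinite or the positive part of the integrand is not integrable. Our standing hypotheses are the following.

**(H1)** The function $l$ is lower semicontinuous, and each set $X(t)$ is closed.

**(H2)** The function $L$ is $\mathcal L\times\mathcal B$ measurable, lower semicontinuous in $(x,v)$, and convex in $v$.

Loewen and Rockafellar [12, Theorem 1.1] produced one adjoint function of bounded variation that satisfies the Euler, Hamiltonian and Weierstrass conditions together. Besides convexity in the velocity, their theorem rests on two main assumptions: the data are Lipschitz in the state, and a certain convex cone of normals to the state constraint is pointed. They asked what becomes of their conditions when the first assumption is given up.

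Theorem 1.1 below improves their result in three respects, under a single constraint qualification that their hypotheses imply. First, the dynamics and the running cost may be discontinuous in the state. Second, the normal cone to $X(t)$ may contain lines, as it does for equality constraints, cusps and junctions. Third, the theorem identifies what remains of bounded variation in this generality. The adjoint function is merely bounded, but its component along each suitable vector field has bounded variation.

**Tame fields.** Fix an admissible arc $\bar x$ of finite cost and an integrable function $k\ge1+|\dot{\bar x}|$. Let $B$ denote the open unit ball, and put

$$
E(t,x):=\{(v,r):r\ge L(t,x,v)\},\qquad \bar L(t):=L(t,\bar x(t),\dot{\bar x}(t)),\qquad \bar e(t):=(\dot{\bar x}(t),\bar L(t)).
$$

A *field* is a $C^1$ map $\phi:[a,b]\times\mathbb R^n\to\mathbb R^n$. Only its values near the graph of $\bar x$ will matter, so we may always suppose that it has compact support. We write $\bar\phi(t):=\phi(t,\bar x(t))$, and $s\mapsto\Phi^t_s$ for the flow of $\phi(t,\cdot)$ with $t$ frozen.

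The field is *tame* if there is $\delta\in(0,1)$ such that, whenever $x\in X(t)$, $|x-\bar x(t)|<\delta$ and $0\le s\le\delta$,

$$\Phi^t_s(x)\in X(t),\tag{1.1}$$

$$E(t,x)\cap(\bar e(t)+\delta k(t)B)\subseteq E(t,\Phi^t_s(x))+(s/\delta)k(t)\overline B.\tag{1.2}$$

Here (1.1) is required for every $t$, and (1.2) for almost every $t$. Nothing is asked for $s<0$. Put

$$
V(t):=\operatorname{span}\{\bar\phi(t):\phi\text{ tame}\},\qquad
U(t):=\{u\in k(t)\overline B:L(t,\bar x(t),\dot{\bar x}(t)+u)\le\bar L(t)+k(t)\}.
$$

The constraint qualification asks that the velocity be controllable in the directions missed by the tame fields.

**(CQ)** For each $t_0\in[a,b]$ there is $\delta>0$ such that $\delta k(t)B\subseteq V(t_0)+U(t)$ for almost all $t\in[a,b]$ with $|t-t_0|<\delta$.

Under the hypotheses of [12] one has $V(t)=\mathbb R^n$ for a suitable $k$ (see §5), so (CQ) holds. At the other extreme, if $L$ is locally bounded and $\bar x$ is Lipschitz, then (CQ) holds with a large constant $k$ for arbitrary closed sets $X(t)$.

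For a lower semicontinuous function $f$ and $\lambda\ge0$, let $\partial^\lambda f(z)$ be the set of $\zeta$ such that $(\zeta,-\lambda)$ is a limiting normal to $\operatorname{epi}f$ at $(z,f(z))$. Thus $\partial^1f=\partial f$ is the limiting subdifferential and $\partial^0f$ is the singular one. With $\partial_PL$ denoting the proximal subdifferential in $(x,v)$, define

$$L^\circ_\lambda(t,\pi;\phi):=\limsup\,\langle w,\phi(t,x)\rangle.\tag{1.3}$$

The upper limit is taken over $(w,\pi')\in\lambda'\partial_PL(t,x,v)$ with $\lambda'>0$, as

$$(x,v,L(t,x,v),\pi',\lambda')\to(\bar x(t),\dot{\bar x}(t),\bar L(t),\pi,\lambda).$$

It is $-\infty$ if there are no such sequences. Two functions on $[a,b]$ are identified if they agree almost everywhere and at both endpoints.

**1.1. Theorem.** *Assume (H1) and (H2). Let $\bar x$ be a local minimizer for (P) in the $W^{1,1}$ norm, with finite cost, and assume (CQ). Then there exist $\lambda\in\{0,1\}$ and a bounded measurable function $p:[a,b]\to\mathbb R^n$, not both zero, such that*

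*(a) for almost all $t$, the vector $\pi=p(t)$ satisfies*
$$\langle\pi,v\rangle-\lambda L(t,\bar x(t),v)\le\langle\pi,\dot{\bar x}(t)\rangle-\lambda\bar L(t)\qquad\forall v\in\operatorname{dom}L(t,\bar x(t),\cdot);\tag{1.4}$$

*(b) $(p(a),-p(b))\in\partial^\lambda l(\bar x(a),\bar x(b))$.*

*Moreover, the following hold for every tame field $\phi$.*

*(c) The function $p_\phi:=\langle p,\bar\phi\rangle$ has bounded variation, and the singular part of $dp_\phi$ is nonpositive.*

*(d) Let $P(t)$ be the set of $\pi\in p(t)+V(t)^\perp$ satisfying (1.4). For almost all $t$ and all $z\in\mathbb R^n$,*
$$\dot p_\phi(t)-\langle p(t),\dot{\bar\phi}(t)\rangle\le\sup_{\pi\in P(t)}\bigl\{L^\circ_\lambda(t,\pi;\phi)+\langle\pi-p(t),z\rangle\bigr\}.$$

*(e) Suppose also that, for almost all $t$, $L(t,x,v)/|v|\to\infty$ as $|v|\to\infty$, uniformly for $x$ near $\bar x(t)$. Then, for every $q\in\mathbb R^n$, (d) remains true with $L^\circ_\lambda(t,\pi;\phi)$ replaced by $\langle q,\dot{\bar x}(t)\rangle+H^\downarrow_\lambda(t,\pi;\phi,q)$. Here $H^\downarrow_\lambda$ is the rate of decrease of the Hamiltonian defined in §4.*

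Condition (d) is the Euler inclusion written in terms of support functions. Its left side is formally $\langle\dot p,\bar\phi\rangle$. Where $V(t)=\mathbb R^n$, its right side is just $L^\circ_\lambda(t,p(t);\phi)$. If both $\phi$ and $-\phi$ are tame, then (c) makes $p_\phi$ absolutely continuous.

The information in (c)–(e) depends on the supply of tame fields. Also, as in [12], a function vanishing on $(a,b)$ counts as nonzero if one of its endpoint values is nonzero. This degeneracy is discussed in §2, where we also show that neither (CQ) nor convexity can be dropped.

**Adjoint arcs of bounded variation.** When the tame directions fill an open cone, the conclusions take their familiar form.

**1.2. Theorem.** *Assume (H1) and (H2), and let $\bar x$ be a $W^{1,1}$ local minimizer with finite cost. Let $K:[a,b]\rightrightarrows\mathbb R^n$ have closed graph and pointed convex cones as values. Suppose that for each $t_0$ and each $h\in\operatorname{int}K(t_0)^\circ$ there is $\delta>0$ with the following property. For $|t-t_0|<\delta$, $|x-\bar x(t)|<\delta$ and $0\le s\le\delta$, the translation $\Phi^t_s(x)=x+sh$ satisfies (1.1) if $x\in X(t)$, and for almost all $t$ it satisfies (1.2) whether or not $x\in X(t)$.*

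*Then (CQ) holds, the function $p$ of Theorem 1.1 has bounded variation, and the singular part of $dp$ is $K(t)$-valued. There is an integrable selection $\nu(t)\in K(t)$ such that*
$$\dot p(t)-\nu(t)\in\operatorname{co}\{w:(w,p(t))\in\partial^\lambda L(t,\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.}\tag{1.5}$$

In §5 we deduce [12, Theorem 1.1] from this. We then apply Theorem 1.1 to dynamics with a two-sided jump across a hypersurface, which Theorem 1.2 does not cover in general.

**Comments on the literature.** The partially convexified inclusion (1.5) was developed by Mordukhovich [14], Loewen and Rockafellar [13], Ioffe and Rockafellar [11], and Ioffe [9]. Very general versions are due to Vinter and Zheng [19], Clarke [7], Bettiol, Boccia and Vinter [5], and Ioffe [10]. These results impose an estimate of Lipschitz type in every direction of the state space. Those that treat state constraints admit trivial multipliers when the relevant cone is not pointed. Most of them do not need convexity in the velocity, and we do not recover their nonconvex cases. Sussmann [18] allows discontinuous dynamics, provided that the reference vector field is differentiable along the arc in a generalized sense.

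Theorem 1.2 has precursors in Rockafellar's theory of fully convex problems [15] and in the Dubovitskii–Milyutin theory of nonregular mixed constraints; for the latter see [8] and [4]. Beyond pointedness, the results known to us concern special structures. Examples are smooth equality constraints [2] and regional problems whose optimal arcs switch a locally finite number of times [3].

The idea of varying an arc only in directions along which the integrand is regular goes back to Noether. Ambrosio, Ascenzi and Buttazzo [1] applied it to time translations for discontinuous integrands. Our penalization uses the decoupling method of Clarke [6] and of Ioffe and Rockafellar [11]. Passing from the Euler to the Hamiltonian form by a pointwise argument is an idea of Rockafellar [16] and Ioffe [9]. The additional device here is to confine the decoupled state to the set reachable from $\bar x(t)$ along tame flows, and to penalize the time needed to reach it. This is why (CQ) is needed on the optimal arc only, and why (1.4) holds for all velocities despite the discontinuities.

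## 2. Tame fields and the constraint qualification

**Basic conventions.** We write $\Psi_C$ for the indicator function of a set $C$. For a function $m$ of bounded variation, the measure $dm$ includes the atoms $m(a+)-m(a)$ and $m(b)-m(b-)$. A vector measure is $K(t)$-valued if its density with respect to its total variation is a selection of $K$.

We use the standard subdifferential calculus and measurable selection theorems of [17], and the following two facts.

**(F1)** If an integrably bounded sequence $f_i$ converges weakly in $L^1$ to $f$, then for almost all $t$ the vector $f(t)$ is a convex combination of cluster points of $f_i(t)$. This follows from Mazur's lemma.

**(F2)** Let $f$ be lower semicontinuous. A proximal normal to $\operatorname{epi}f$ at $(z,r)$ is also one at $(z,f(z))$. Every limiting normal at $(z,f(z))$ is a limit of vectors $\lambda_i(\zeta_i,-1)$, where $\lambda_i>0$, $\zeta_i\in\partial_Pf(z_i)$ and $(z_i,f(z_i))\to(z,f(z))$; see [17, Chapter 8].

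By (F2), the value of (1.3) is unchanged if $(w,\pi',-\lambda')$ ranges over all proximal normals to $\operatorname{epi}L(t,\cdot,\cdot)$ at points $(x,e)$ tending to $(\bar x(t),\bar e(t))$.

**Reachable sets.** Let $\mathcal F$ be a nonempty finite family of tame fields. Choose $\delta\in(0,1)$ that serves for all of them, and $C\ge1$ bounding their norms. Fix $\sigma_0>0$ with $C\sigma_0<\delta$ and $\sigma_0<\delta^2/2$. Let $\mathcal R_t$ be the set of pairs $(\gamma(\sigma),\sigma)$, where $0\le\sigma\le\sigma_0$ and

$$\gamma'(s)=\sum_{\phi\in\mathcal F}c_\phi(s)\phi(t,\gamma(s)),\qquad\gamma(0)=\bar x(t),$$

for measurable controls $c_\phi\ge0$ with $\sum c_\phi\le1$.

**2.1. Lemma.** *The multifunction $t\mapsto\mathcal R_t$ has compact graph. For $(y,\sigma)\in\mathcal R_t$ one has:*

*(a) $y\in X(t)$ and $|y-\bar x(t)|\le C\sigma$;*

*(b) $(\Phi^t_s(y),\sigma')\in\mathcal R_t$ whenever $\phi\in\mathcal F$, $s\ge0$ and $\sigma+s\le\sigma'\le\sigma_0$;*

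*(c) for $t$ outside a fixed null set,*
$$E(t,\bar x(t))\cap(\bar e(t)+\tfrac12\delta k(t)\overline B)\subseteq E(t,y)+(\sigma/\delta)k(t)\overline B.$$

*Proof.* The system is affine in the controls. Hence $\gamma(\sigma)$ depends continuously on $(t,\sigma,c)$ when the controls carry the weak\* topology, and compactness follows. Assertion (b) and the inequality in (a) are immediate.

Piecewise constant controls with values at the vertices of the control simplex are weak\* dense. Since $X(t)$ and $\operatorname{epi}L(t,\cdot,\cdot)$ are closed, it suffices to prove the remaining assertions for such controls. Then $\gamma$ is a concatenation of flows of total duration at most $\sigma$. Apply (1.1) and (1.2) to the pieces in turn. The choice of $\sigma_0$ keeps the successive states in $\bar x(t)+\delta B$ and the successive points of $E$ in $\bar e(t)+\delta k(t)B$. □

**Normals along a flow.** The next lemma converts an inequality along one flow line into a statement about proximal normals.

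**2.2. Lemma.** *Let $G\subseteq\mathbb R^n\times\mathbb R^{n+1}$ be closed, let $(y,e)\in G$, and let $\Phi_s$ be the flow of a compactly supported $C^1$ vector field $\phi$ on $\mathbb R^n$. Suppose that $\beta\in\mathbb R$, $\theta\in\mathbb R^{n+1}$ and $\eta\ge0$ satisfy*
$$s\beta+\langle\theta,e'-e\rangle\le\eta|e'-e|$$
*for all $(s,e')$ near $(0,e)$ with $s\ge0$ and $(\Phi_s(y),e')\in G$. Then for each $\varepsilon>0$ there is a proximal normal $(w,\theta')$ to $G$, at a point $(x',e')$ within $\varepsilon$ of $(y,e)$, such that*
$$|\theta'-\theta|\le\eta+\varepsilon,\qquad\langle w,\phi(x')\rangle\ge\beta-\varepsilon.$$

*Proof.* On a small compact neighborhood of $(0,y,e,e)$ in $[0,\infty)\times G\times\mathbb R^{n+1}$, minimize the following function of $(s,x',e',e'')$:

$$-s\beta-\langle\theta,e''-e\rangle+\eta|e''-e|+s^2+|e''-e|^2+j\bigl(|\Phi_s(y)-x'|^2+|e''-e'|^2\bigr).$$

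The minimum is at most zero. As $j\to\infty$, any cluster point of minimizers has $x'=\Phi_s(y)$ and $e'=e''$, so the sum of the first three terms is nonnegative there. Consequently the minimizers converge to $(0,y,e,e)$ and the last term tends to zero.

For large $j$, minimality in $(x',e')$ shows that $(w,\theta'):=2j(\Phi_s(y)-x',e''-e')$ is a proximal normal to $G$ at $(x',e')$. Minimality in $e''$ gives $|\theta'-\theta|\le\eta+2|e''-e|$. Increasing $s$ gives $\langle w,\phi(\Phi_s(y))\rangle\ge\beta-2s$. Finally,
$$|\langle w,\phi(\Phi_s(y))-\phi(x')\rangle|\le2j\operatorname{Lip}(\phi)|\Phi_s(y)-x'|^2\to0.\qquad\square$$

**On the constraint qualification.** We shall use (CQ) in the following dual form.

**2.3. Lemma.** *Under (CQ) there are a nonempty finite family $\mathcal F_0$ of tame fields and $c>0$ such that, for almost all $t$,*
$$c|\pi|\le\sum_{\phi\in\mathcal F_0}|\langle\pi,\bar\phi(t)\rangle|+\frac1{k(t)}\sup_{u\in U(t)}\langle\pi,u\rangle\qquad\forall\pi\in\mathbb R^n.$$

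*Proof.* Fix $t_0$, and let $\pi_0$ be the projection of $\pi$ on $V(t_0)$. If a point of $\delta k(t)B$ is written as $z+u$ with $z\in V(t_0)$ and $u\in U(t)$, then $|z|\le(1+\delta)k(t)$. Thus, for almost all $t$ near $t_0$,
$$\delta|\pi|\le(1+\delta)|\pi_0|+k(t)^{-1}\sup_{u\in U(t)}\langle\pi,u\rangle.$$
Choose finitely many tame fields whose values $\bar\phi(t_0)$ span $V(t_0)$. Then $|\pi_0|$ is at most a constant times $\sum|\langle\pi,\bar\phi(t_0)\rangle|$. Replacing $t_0$ by $t$ in this sum causes an error that the left side absorbs when $t$ is close to $t_0$. The supremum is nonnegative because $0\in U(t)$, so a finite cover of $[a,b]$ gives the estimate. We may include the zero field in $\mathcal F_0$. □

**2.4. Examples.** In each case $l=0$, $k=1$, and $\bar x=0$ is the only admissible arc of finite cost. Condition (b) of Theorem 1.1 forces $p(a)=p(b)=0$. Let $g:[a,b]\to[-1,1]$ be continuous and of unbounded variation.

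(i) *The adjoint function need not have bounded variation.* Take $n=1$, $X(t)=\{0\}$ and $L=g(t)v$. Then $U(t)=[-1,1]$, so (CQ) holds. Condition (a) gives $p=\lambda g$ a.e., and hence $\lambda=1$.

(ii) *Convexity cannot be dropped.* Replace $L$ in (i) by $(v^2-1)^2$. Again (CQ) holds. The choices $v=\pm1$ in (1.4) give $|p(t)|\le-\lambda$, so $(\lambda,p)=0$.

(iii) *(CQ) cannot be dropped.* Take $n=2$, $X(t)=\{x:x_1=0\}$ and $L=g(t)v_2+\Psi_{\{v_1=x_2\}}$. The fields $(0,\pm1)$ are tame. By (a), $p_2=\lambda g$ a.e., so (c) forces $\lambda=0$ and $p_2=0$. Every pair in (1.3) has $w_2=-\pi'_1$. Thus (d), with $\phi=(0,\pm1)$ and $z=(\pm1,0)$, gives $0\le\mp p_1$ a.e. Again $(\lambda,p)=0$.

Finally, suppose that a nonzero pair with $\lambda=0$ and $p=0$ a.e. satisfies (b) and (c). Then $\partial^0l(\bar x(a),\bar x(b))$ contains a nonzero $(\zeta_a,\zeta_b)$ with $\langle\zeta_a,\bar\phi(a)\rangle\ge0$ and $\langle\zeta_b,\bar\phi(b)\rangle\ge0$ for all tame $\phi$. This is impossible if $l$ is locally Lipschitz, or if at each endpoint every vector is the value of a tame field. It can occur when an endpoint is fixed on the boundary of the state constraint or at a discontinuity.

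## 3. Proof of Theorem 1.1

We first construct approximate multipliers for finitely many fields. This part does not use (CQ). Write $\bar\xi:=(\bar x(a),\bar x(b))$.

**3.1. Proposition.** *Let $\mathcal F$ be a nonempty finite family of tame fields, and let $\varepsilon\in(0,1)$. There exist $\lambda>0$, absolutely continuous functions $x$ and $p$, and measurable functions $y$, $e=(\dot x,r)$ and $\eta\ge0$ with the following properties, where $\theta(t):=(p(t),-\lambda)$.*

*(i) $\lambda+|p(a)|+|p(b)|+\int_a^bk|p|\,dt=1$.*

*(ii) Almost everywhere, $y(t)\in X(t)$, $e(t)\in E(t,y(t))$, $|x-\bar x|\le\varepsilon$, $|y-\bar x|\le\varepsilon$ and $|e-\bar e|\le\varepsilon k$.*

*(iii) $\int_a^b(k\eta+|\dot p||x-y|)\,dt\le\varepsilon$.*

*(iv) For almost all $t$ and each $\phi\in\mathcal F$,*
$$s\langle\dot p(t),\phi(t,y(t))\rangle+\langle\theta(t),e'-e(t)\rangle\le\eta(t)\bigl(k(t)s+|e'-e(t)|\bigr)$$
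*whenever $s\ge0$, $e'\in E(t,\Phi^t_s(y(t)))$, and $(s,e')$ is sufficiently near $(0,e(t))$.*

*(v) For almost all $t$ and all $e'\in E(t,\bar x(t))$,*
$$\langle\theta(t),e'-\bar e(t)\rangle\le\bigl(2\eta(t)+\varepsilon|\theta(t)|\bigr)\bigl(|e'-\bar e(t)|+k(t)\bigr).$$

*(vi) $(p(a),-p(b))\in\lambda\partial l(\xi)+\varepsilon\overline B$ for some $\xi$ with $|\xi-\bar\xi|+|l(\xi)-l(\bar\xi)|\le\varepsilon$.*

The proof occupies the next two subsections.

**An auxiliary problem.** Take $\delta$, $C$, $\sigma_0$ and $\mathcal R_t$ as in §2. Make $\sigma_0$ so small that $\bar x$ is optimal among the admissible arcs with $|x(a)-\bar x(a)|\le C\sigma_0$ and $|\dot x-\dot{\bar x}|\le\sigma_0k/\delta$ a.e. Define

$$Q_t:=\{(y,\sigma,e):(y,\sigma)\in\mathcal R_t,\ e\in E(t,y),\ |e-\bar e(t)|\le\sigma k(t)/\delta\}.$$

These sets are compact, depend measurably on $t$, and contain $\bar u(t):=(\bar x(t),0,\bar e(t))$.

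Consider the quadruples $(x_0,\rho,\xi,u)$ in which $x_0\in\mathbb R^n$, $\rho\in\mathbb R$, $\xi=(\xi_a,\xi_b)\in\bar\xi+\overline B$, and $u=(y,\sigma,e)$ is a measurable selection of $Q_t$. Put $|u|:=|y|+|\sigma|+|e|$. The quadruples form a complete metric space for the distance induced by $|x_0|+|\rho|+|\xi|+\int_a^b|u|\,dt$. Write $e=(v,r)$ and $x(t):=x_0+\int_a^tv$. For $j\in\mathbb N$ set

$$
\begin{aligned}
\Delta_j&:=\rho^2+j|\xi-(x(a),x(b))|^2+j\int_a^bk\bigl(|x-y|^2+(\rho-\sigma)^2\bigr)dt,\\
J_j&:=l(\xi)+\int_a^br\,dt+\Delta_j.
\end{aligned}
$$

The functional $J_j$ is lower semicontinuous, and $l(\xi)+\int r$ is bounded below. The value of $J_j$ at $(\bar x(a),0,\bar\xi,\bar u)$ is $\Lambda[\bar x]$. Ekeland's principle therefore provides a quadruple at which $J_j\le\Lambda[\bar x]$, and which minimizes the sum of $J_j$ and $1/j$ times the distance to that quadruple. We attach the index $j$ to its components.

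**3.2. Lemma.** *Along these quadruples, $\Delta_j\to0$, $x_j\to\bar x$ uniformly, and $(\xi_j,l(\xi_j))\to(\bar\xi,l(\bar\xi))$.*

*Proof.* The numbers $\Delta_j$ are bounded and the functions $e_j$ are integrably bounded. Hence every subsequence has a further subsequence along which $e_j$ converges weakly in $L^1$ to some $e=(\dot x,r)$, $x_j\to x$ uniformly, $\rho_j\to\rho$, $\xi_j\to(x(a),x(b))$, and $(y_j,\sigma_j)\to(x,\rho)$ a.e.

Then $(x(t),\rho)\in\mathcal R_t$ for almost all $t$, and so for all $t$ because $\mathcal R$ has closed graph. By Lemma 2.1(a), $x$ satisfies the state constraint everywhere. By (F1) and (H2), $e(t)\in E(t,x(t))$ a.e. Also $|e-\bar e|\le\rho k/\delta$, with $\rho\le\sigma_0$. The choice of $\sigma_0$ now gives

$$\Lambda[\bar x]\le l(x(a),x(b))+\int r\le\liminf\Bigl(l(\xi_j)+\int r_j\Bigr)\le\Lambda[\bar x]-\limsup\Delta_j.$$

Thus $\Delta_j\to0$. In particular $\rho=0$, so $x=\bar x$ and $e=\bar e$. Finally, $J_j\le\Lambda[\bar x]$ and $\int r_j\to\int\bar L$ imply $\limsup l(\xi_j)\le l(\bar\xi)$. Lower semicontinuity supplies the reverse inequality. □

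**The key step.** We suppress the index $j$ and define

$$\dot p:=2jk(x-y),\qquad p(b):=2j(\xi_b-x(b)),\qquad\mu:=2jk(\rho-\sigma).$$

By Lemma 3.2 and the Cauchy–Schwarz inequality,

$$\sup_t|p(t)|=o(\sqrt j),\qquad\int_a^b|\dot p||x-y|\,dt\le2\Delta_j\to0.\tag{3.1}$$

Varying $x_0$ gives $|p(a)-2j(x(a)-\xi_a)|\le1/j$. For large $j$ the constraint on $\xi$ is inactive, so varying $\xi$ and $\rho$ gives

$$(p(a),-p(b))\in\partial l(\xi)+(2/j)\overline B,\qquad\Bigl|2\rho+\int_a^b\mu\,dt\Bigr|\le1/j.\tag{3.2}$$

We claim that, for almost all $t$, the point $u(t)$ minimizes over $u'=(y',\sigma',(v',r'))\in Q_t$ the function

$$f(t,u'):=r'-\langle p(t),v'\rangle+jk(t)\bigl(|x(t)-y'|^2+(\rho-\sigma')^2\bigr)+|u'-u(t)|/j.$$

Indeed, replace $u$ by another selection $u'$ on a measurable set $A$. The arc $x$ changes uniformly by $O(\int_Ak)$. Expanding the squares shows that the functional minimized in Ekeland's principle changes by

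$$\int_A[f(t,u'(t))-f(t,u(t))]\,dt+O\Bigl(\bigl(\textstyle\int_Ak\bigr)^2\Bigr).$$

If the claim failed, measurable selection would provide $u'$ and $c'>0$ such that the integrand is at most $-c'k$ on a set of positive measure. A small subset $A$ of that set would contradict minimality.

We now make three comparisons in $Q_t$. First take $u'=\bar u(t)$. This gives

$$(\rho-\sigma(t))^2\le|x(t)-\bar x(t)|^2+\rho^2+C'(1+|p(t)|)/j,$$

with $C'$ independent of $j$ and $t$. By (3.1) and Lemma 3.2,

$$\operatorname*{ess\,sup}_t\sigma(t)\to0.\tag{3.3}$$

In particular, the bound $\sigma\le\sigma_0$ is inactive almost everywhere when $j$ is large.

Next take $u'=(y,\sigma+s,e)$ and let $s\downarrow0$. This gives $\mu\le1/j$, and hence $|\mu|\le2/j-\mu$. It follows from (3.2) that

$$\int_a^b|\mu|\,dt\to0.\tag{3.4}$$

Finally, let $\phi\in\mathcal F$, $s\ge0$ and $e'\in E(t,\Phi^t_s(y))$, with $(s,e')$ near $(0,e)$. Since $\delta<1$, Lemma 2.1(b) shows that

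$$u':=\bigl(\Phi^t_s(y),\ \sigma+s+|e'-e|/k,\ e'\bigr)\in Q_t.$$

Expanding $f(t,u')\ge f(t,u)$ to first order, and using $k\ge1$, we obtain

$$s\langle\dot p,\phi(t,y)\rangle+\langle(p,-1),e'-e\rangle\le\Bigl(\frac{|\mu|}k+\frac{C+1}j\Bigr)(ks+|e'-e|)+o(s+|e'-e|).$$

Thus (iv) holds with $\lambda=1$ and $\eta:=|\mu|/k+(C+2)/j$. By (3.4), $\int k\eta\to0$.

Fix $j$ so large that (ii), (iii) and (vi) hold with $\lambda=1$, and that $4\sigma/\delta^2\le\varepsilon$ a.e. This is possible by Lemmas 2.1 and 3.2 and by (3.1)–(3.4).

To prove (v), put $s=0$ in (iv). Since $E(t,y)$ is convex, the resulting inequality is global:

$$\langle\theta,e_1-e\rangle\le\eta|e_1-e|\qquad\forall e_1\in E(t,y).\tag{3.5}$$

Given $e'\in E(t,\bar x(t))$, let $\tau:=\delta k/\bigl(2(|e'-\bar e|+k)\bigr)$. Lemma 2.1(c) applies to the point $\bar e+\tau(e'-\bar e)$. It yields $e_1\in E(t,y)$ with

$$|e_1-e-\tau(e'-\bar e)|\le2\sigma k/\delta\le\tau\varepsilon(|e'-\bar e|+k).$$

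Substituting in (3.5) and dividing by $\tau$ gives (v).

It remains to divide $(\lambda,p,\eta)$ by $1+|p(a)|+|p(b)|+\int k|p|$. This number is at least one, so (ii)–(vi) are preserved and (i) holds. Proposition 3.1 is proved. □

**Uniform estimates.** For data as in Proposition 3.1 and $\phi\in\mathcal F$, put

$$m_\phi(t):=\langle p(t),\phi(t,x(t))\rangle,\qquad g_\phi(t):=\langle\dot p(t),\phi(t,y(t))\rangle.$$

Below, $C_\phi$ denotes constants that may depend on $\phi$ but not on $\mathcal F$ or $\varepsilon$. Suppose that $\varepsilon$ is smaller than a fixed constant of tameness of $\phi$. Choosing $e'$ in (iv) by means of (1.2), we get

$$g_\phi\le C_\phi k(|p|+\lambda+\eta).\tag{3.6}$$

The product rule gives

$$\Bigl|\dot m_\phi-g_\phi-\Bigl\langle p,\frac d{dt}\phi(t,x(t))\Bigr\rangle\Bigr|\le C_\phi|\dot p||x-y|,\qquad\Bigl|\frac d{dt}\phi(t,x(t))\Bigr|\le C_\phi k.\tag{3.7}$$

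By (i) and (iii), both the integral of the positive part of $\dot m_\phi$ and the endpoint values of $m_\phi$ are bounded. Hence

$$\sup|m_\phi|+\operatorname{Var}(m_\phi)\le C_\phi.\tag{3.8}$$

Now let $\mathcal F$ contain the family $\mathcal F_0$ of Lemma 2.3. For $u\in U(t)$, the choice $e'=\bar e+(u,k)$ in (v) gives

$$\langle p,u\rangle/k\le\lambda+3(2\eta+\varepsilon|p|+\varepsilon).$$

Also $|\langle p,\bar\phi\rangle|\le|m_\phi|+C_\phi\varepsilon|p|$. By Lemma 2.3 and (3.8), there are positive constants $\varepsilon_0$, $C_0$, $C_1$, independent of $\mathcal F$, such that for $\varepsilon\le\varepsilon_0$,

$$|p|\le C_0\Bigl(\sum_{\phi\in\mathcal F_0}|m_\phi|+\lambda+\eta+\varepsilon\Bigr)\le C_1(1+\eta)\quad\text{a.e.}\tag{3.9}$$

**Limiting conclusions.** Let $\hat p(t)$ be the projection of $p(t)$ on $C_1\overline B$. By (3.9) and (iii), $\int k|p-\hat p|\le C_1\varepsilon$.

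For finite $\mathcal F\supseteq\mathcal F_0$ and $\varepsilon\le\varepsilon_0$, let $\mathcal M(\mathcal F,\varepsilon)$ be the set of quadruples $(\lambda,p(a),p(b),\hat p)$ arising from data that satisfy (i)–(vi). These sets are nonempty, and they shrink as $\mathcal F$ grows and $\varepsilon$ decreases. They lie in a compact metrizable space when the last component carries the weak\* topology of $L^\infty$. Their closures therefore have a common point. From now on, $\lambda$ and $p$ denote the scalar and the bounded function, with its endpoint values, defined by that point.

Since $C([a,b];\mathbb R^n)$ is separable, there is a countable family $\mathcal D\supseteq\mathcal F_0$ of tame fields whose values span $V(t)$ for every $t$. Fix an arbitrary tame field $\phi$. Choose finite families $\mathcal F_i\supseteq\mathcal F_0$ increasing to $\mathcal D\cup\{\phi\}$, numbers $\varepsilon_i\le\min\{\varepsilon_0,2^{-i}\}$, and elements of $\mathcal M(\mathcal F_i,\varepsilon_i)$ converging to the common point. Index the corresponding data by $i$.

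The function $\sum_ik\eta_i$ is integrable, so $\eta_i\to0$ a.e. Moreover,

$$\int\langle p_i,f_i\rangle\,dt\to\int\langle p,f\rangle\,dt\quad\text{whenever }f_i\to f\text{ a.e. and }|f_i|\le\text{const}\cdot k.\tag{3.10}$$

By (3.8) and Helly's theorem, we may assume that $m_{\psi,i}$ converges everywhere to a function of bounded variation for each $\psi\in\mathcal D\cup\{\phi\}$. By (3.10) and the convergence of the endpoint values, this limit is $p_\psi=\langle p,\bar\psi\rangle$. This proves the first part of (c).

Suppose that $(\lambda,p)=0$. Then $m_{\psi,i}\to0$ boundedly and almost everywhere for $\psi\in\mathcal F_0$. The first inequality in (3.9) gives $\int k|p_i|\to0$, which contradicts (i). Thus $(\lambda,p)\ne0$. Condition (b) follows from (vi), because the limiting normal cone to $\operatorname{epi}l$ has closed graph.

For almost all $t$ the sequence $p_i(t)$ is bounded. Let $\Pi(t)$ be its set of cluster points. By (v), each $\pi\in\Pi(t)$ satisfies (1.4). By (F1), applied to $\hat p_i$, we have $p(t)\in\operatorname{co}\Pi(t)$ a.e., and (a) follows. The convergence of $m_{\psi,i}$ also shows that $\langle\pi-p(t),\bar\psi(t)\rangle=0$ for all $\pi\in\Pi(t)$ and $\psi\in\mathcal D$. Hence

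$$\Pi(t)\subseteq P(t)\quad\text{a.e.}\tag{3.11}$$

For $z\in\mathbb Q^n$, put
$$G_z:=\limsup_i\,\bigl(g_{\phi,i}+\langle p_i-p,z\rangle\bigr).$$
By (3.6) and (3.9), for large $i$ the functions on the right are bounded above by a fixed multiple of the integrable function $k(1+\sum_i\eta_i)$. Let $\chi\ge0$ be of class $C^1$ on $[a,b]$. Integration by parts gives $\int\chi\dot m_{\phi,i}\,dt\to\int\chi\,dp_\phi$. Therefore (3.7), (3.10) and Fatou's lemma yield

$$\int\chi\,dp_\phi-\int\chi\langle p,\dot{\bar\phi}\rangle\,dt=\lim_i\int\chi\bigl(g_{\phi,i}+\langle p_i-p,z\rangle\bigr)dt\le\int\chi G_z\,dt.$$

The choice $\chi=1$ shows that $G_z$ is integrable. Since $\chi$ is arbitrary, the singular part of $dp_\phi$ is nonpositive, which completes (c), and

$$\dot p_\phi-\langle p,\dot{\bar\phi}\rangle\le G_z\quad\text{a.e.}\tag{3.12}$$

Fix $t$ outside the countably many null sets met so far. By (iv), Lemma 2.2 applies to $\operatorname{epi}L(t,\cdot,\cdot)$ at $(y_i(t),e_i(t))$, with $\beta=g_{\phi,i}(t)-k(t)\eta_i(t)$. It provides proximal normals $(w_i,\theta'_i)$ at points $(x'_i,e'_i)\to(\bar x(t),\bar e(t))$ such that

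$$\theta'_i-(p_i(t),-\lambda_i)\to0,\qquad\langle w_i,\phi(t,x'_i)\rangle\ge g_{\phi,i}(t)-o(1).$$

Take a subsequence that realizes $G_z(t)$ and along which $p_i(t)$ converges. By (1.3) and (F2),

$$G_z(t)\le\sup_{\pi\in\Pi(t)}\bigl\{L^\circ_\lambda(t,\pi;\phi)+\langle\pi-p(t),z\rangle\bigr\}.$$

Combine this with (3.12). Since $\Pi(t)$ is bounded, the resulting inequality extends from rational $z$ to all $z$. Now (3.11) gives (d).

The pair $(\lambda,p)$ was chosen before $\phi$, so it serves for every tame field. All the conditions are positively homogeneous in $(\lambda,p)$, and we may arrange $\lambda\in\{0,1\}$. Assertion (e) follows from (d) and Proposition 4.1 below. □

## 4. Hamiltonian calculus

In this section $t$ is fixed and suppressed, and $\bar v:=\dot{\bar x}(t)$. Besides (H2), we assume that $L(x,v)/|v|\to\infty$ as $|v|\to\infty$, uniformly for $x$ near $\bar x$. This holds when the velocity sets are locally bounded. For $\lambda\ge0$ put

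$$H_\lambda(x,p):=\sup\{\langle p,v\rangle-\lambda L(x,v):L(x,v)<\infty\},$$

$$H^\downarrow_\lambda(\pi;\phi,q):=\limsup\frac{H_{\lambda'}(x,p')-H_{\lambda'}(\Phi_s(x),p'+sq)}s.$$

The upper limit is taken as $s\downarrow0$, $0<\lambda'\to\lambda$, $(x,p')\to(\bar x,\pi)$ and $H_{\lambda'}(x,p')\to H_\lambda(\bar x,\pi)$.

**4.1. Proposition.** *If $\pi$ satisfies (1.4), then for every field $\phi$, tame or not, and every $q\in\mathbb R^n$,*
$$L^\circ_\lambda(\pi;\phi)\le\langle q,\bar v\rangle+H^\downarrow_\lambda(\pi;\phi,q).$$

*Proof.* Take a real number $\beta>H^\downarrow_\lambda(\pi;\phi,q)$. Let $(w,\pi')\in\lambda'\partial_PL(x,v)$ be as in (1.3), with the data close to their limits. It suffices to show that $\langle w,\phi(x)\rangle\le\beta+\langle q,v\rangle$.

Write $f:=\lambda'L$ and $H:=H_{\lambda'}$. By convexity, $H(x,\pi')=\langle\pi',v\rangle-f(x,v)$, and by (1.4) this number is close to $H_\lambda(\bar x,\pi)$. The convex function $H(x,\cdot)$ is finite, hence continuous. So there is $\varrho>0$ such that, for all small $s>0$ and all $p'\in\pi'+\varrho\overline B$,

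$$H(\Phi_s(x),p')\ge H(x,p'-sq)-s\beta\ge\langle p',v\rangle-f(x,v)-s(\beta+\langle q,v\rangle).$$

Apply the minimax theorem to $\langle p',v'-v\rangle-f(\Phi_s(x),v')$, with $p'$ in this compact ball and $v'$ in the convex set $\operatorname{dom}f(\Phi_s(x),\cdot)$. The supremum in $v'$ is attained by superlinearity. We obtain $v_s$ with

$$\langle\pi',v_s-v\rangle-\varrho|v_s-v|-f(\Phi_s(x),v_s)+f(x,v)\ge-s(\beta+\langle q,v\rangle).\tag{4.1}$$

The vectors $v_s$ stay bounded as $s\downarrow0$. By lower semicontinuity and convexity, any cluster point $v_0$ satisfies
$$\varrho|v_0-v|\le\langle\pi',v_0-v\rangle-f(x,v_0)+f(x,v)\le0.$$
Thus $v_s\to v$. The proximal subgradient inequality now gives

$$f(\Phi_s(x),v_s)-f(x,v)\ge s\langle w,\phi(x)\rangle+\langle\pi',v_s-v\rangle-O(s^2+|v_s-v|^2).$$

Add this to (4.1). The term $\varrho|v_s-v|$ absorbs the error of order $|v_s-v|^2$. Dividing by $s$ and letting $s\downarrow0$ gives the required inequality. □

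## 5. Special cases

**Pointed cones.** We begin with the case of bounded variation.

*Proof of Theorem 1.2.* For $h\in\mathbb R^n$, the set $I_h:=\{t:h\in\operatorname{int}K(t)^\circ\}$ is relatively open because $K$ has closed graph. If $t_0\in I_h$, then $\chi(t)h$ is tame for any $C^1$ function $\chi$ with values in $[0,1]$ that equals one near $t_0$ and has sufficiently small support.

Pointedness makes $\operatorname{int}K(t)^\circ$ nonempty. Hence $V(t)=\mathbb R^n$, (CQ) holds, and $P(t)=\{p(t)\}$ a.e. Applying (c) locally to a basis of such vectors $h$, we see that $p$ has bounded variation. On $I_h$ the singular part of $\langle h,dp\rangle$ is nonpositive, and

$$\langle\dot p(t),h\rangle\le L^\circ_\lambda(t,p(t);h)\quad\text{a.e.}\tag{5.1}$$

Letting $h$ range over $\mathbb Q^n$ shows that the singular part of $dp$ is $K(t)$-valued.

Let $h$ be rational and $t_0\in I_h$. Choose finitely many points of $\operatorname{int}K(t_0)^\circ$ whose convex hull contains a ball $h+\varepsilon\overline B$. Test the proximal normal inequality with the points supplied by (1.2) in each of these directions. We find a constant $C$ such that, for almost all $t$ near $t_0$,

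$$\langle w,h\rangle+\varepsilon|w|\le Ck(t)|\theta|\tag{5.2}$$

for every proximal normal $(w,\theta)$ to $\operatorname{epi}L(t,\cdot,\cdot)$ at a point near $(\bar x(t),\bar e(t))$. For $t$ near $t_0$ we also have

$$\langle\nu,h\rangle+\varepsilon|\nu|\le0\qquad\forall\nu\in K(t).\tag{5.3}$$

Countably many such neighborhoods cover $I_h$. So for almost every $t$, (5.1)–(5.3) are available for all rational $h\in\operatorname{int}K(t)^\circ$.

Fix such a $t$, and let $A(t)$ be the closed set in braces in (1.5). By (5.2), sequences with $|w|\to\infty$ contribute $-\infty$ to (1.3). Thus (5.1) shows that $A(t)\ne\emptyset$ and that
$$\langle\dot p(t),h\rangle\le\sup_{w\in A(t)}\langle w,h\rangle<\infty.$$
It follows also that every horizon direction of $A(t)$ lies in $K(t)$.

The convex set $D:=\operatorname{co}A(t)+K(t)$ is closed. To see this, write the terms of a convergent sequence in $D$ as $\sum_{m=0}^n\alpha^i_mw^i_m+\nu^i$. By (5.2) and (5.3), the vectors $\alpha^i_mw^i_m$ and $\nu^i$ are bounded, so we may assume that they converge, along with the weights. A term with positive limiting weight $\alpha_m$ converges to a point of $\alpha_mA(t)$, and the other terms converge to points of $K(t)$.

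The support function of $D$ is $+\infty$ outside $K(t)^\circ$ and finite on its interior. It dominates $\langle\dot p(t),\cdot\rangle$ at rational interior points. By continuity, and then by limits along segments, it does so everywhere. Hence $\dot p(t)\in D$.

The multifunction $A$ is measurable [17, Chapter 14], so there is a measurable selection $\nu(t)\in K(t)$ satisfying (1.5). Locally, (5.2) and (5.3) give $\varepsilon|\nu|\le Ck(|p|+\lambda)+|h||\dot p|$. Thus $\nu$ is integrable. □

**5.1. Corollary.** *Under the hypotheses of [12, Theorem 1.1], Theorem 1.2 applies. Together with Proposition 4.1, it yields the conclusions of that theorem.*

*Proof.* Denote the costs in [12] by $l_0$ and $L_0$, the dynamics by $F$, and the endpoint set by $S$. Put $l:=l_0+\Psi_S$ and $L:=L_0+\Psi_{\operatorname{Gr}F(t,\cdot)}$, with the value $+\infty$ outside a small closed tube about $\bar x$. By [12, Lemma 3.1], $E(t,\cdot)$ is Lipschitz inside the tube with an integrable rank, which we add to $k$. Then (1.2) holds for all translations.

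Let $K(t)$ be the cone $N(t,\bar x(t))$ of [12]. It is the closed convex hull of the limits of proximal normals to $X(t')$ at $x'$ as $(t',x')\to(t,\bar x(t))$. It is pointed by assumption, and it has closed graph by [12, Lemma 2.6]. If $h\in\operatorname{int}K(t_0)^\circ$, then $\langle\zeta,h\rangle\le0$ for all proximal normals $\zeta$ to $X(t)$ at $x$, provided that $(t,x)$ is near $(t_0,\bar x(t_0))$. For such points and uniformly small $s$, the function $s\mapsto\operatorname{dist}^2(x+sh,X(t))$ has nonpositive upper right derivative. This gives (1.1), so Theorem 1.2 applies.

The sum rule turns (1.5), (a) and (b) into the Euler, Weierstrass and transversality conditions of [12]. The assertion about the singular part is the same in both theorems.

For the Hamiltonian inclusion, let $\bar\partial$ denote Clarke's generalized gradient and suppress $t$. Limits of elements of $\bar\partial H_{\lambda'}(x,p')$, as $(\lambda',x,p')\to(\lambda,\bar x,p)$, belong to $\bar\partial H_\lambda(\bar x,p)$. This follows by scaling if $\lambda=1$, and from [12, Corollary 4.3(a)] if $\lambda=0$. If $(w,p)\in\partial^\lambda L(\bar x,\dot{\bar x})$, then Proposition 4.1 and the mean value theorem give, for all $(h,q)$,

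$$\langle w,h\rangle-\langle q,\dot{\bar x}\rangle\le H^\downarrow_\lambda(p;h,q)\le\max\{-\langle\zeta,(h,q)\rangle:\zeta\in\bar\partial H_\lambda(\bar x,p)\}.$$

Thus $(-w,\dot{\bar x})\in\bar\partial H_\lambda(\bar x,p)$. This set is convex, so (1.5) gives $(-\dot p+\nu,\dot{\bar x})\in\bar\partial H_\lambda(\bar x,p)$, with the same selection $\nu$. □

**Dynamics with an interface.** Let $M=\{x:\psi(x)=0\}$, where $\psi$ is of class $C^2$ and $\nabla\psi\ne0$ on $M$. Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be bounded, with closed graph and nonempty convex values. Suppose that $F$ is Lipschitz on each of the sets $\{\psi>0\}$, $\{\psi<0\}$ and $M$ separately. Assume *normal controllability*: for some $c>0$,

$$[-c,c]\subseteq\{\langle\nabla\psi(x),v\rangle:v\in F(x)\}\qquad\text{whenever }|\psi(x)|<c.$$

The optimal arc in the next result may cross $M$, touch it, or slide along it, on an arbitrary closed set of times.

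**5.2. Corollary.** *Under these assumptions, let $l$ be lower semicontinuous, and let $\bar x$ minimize $l(x(a),x(b))$, with finite value, over the solutions of $\dot x\in F(x)$. Then there exist $\lambda\in\{0,1\}$ and a bounded measurable function $p$, not both zero, that satisfy Theorem 1.1(b) and the following conditions.*

*(i) Almost everywhere, $\langle p(t),\dot{\bar x}(t)\rangle=\max_{v\in F(\bar x(t))}\langle p(t),v\rangle$, and this quantity is constant.*

*(ii) For each $C^1$ vector field $\phi(x)$ tangent to $M$, the function $p_\phi$ is absolutely continuous on $[a,b]$. It satisfies Theorem 1.1(d) for $L=\Psi_{\operatorname{Gr}F}$, with $V(t)$ replaced by the tangent space to $M$ when $\bar x(t)\in M$.*

*(iii) On $\{t:\bar x(t)\notin M\}$, the function $p$ is locally absolutely continuous, and*
$$\dot p(t)\in\operatorname{co}\{w:(w,p(t))\in N_{\operatorname{Gr}F}(\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.},$$
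*where $N$ is the limiting normal cone.*

*Proof.* Introduce a state $\tau$ with $\tau(a)=a$ and $\tau(b)=b$, and the convex velocity sets
$$\widetilde F(\tau,x):=\{(\alpha,\alpha v):\tfrac12\le\alpha\le2,\ v\in F(x)\}.$$
Trajectories of $\widetilde F$ are reparametrized trajectories of $F$, so the arc $t\mapsto(t,\bar x(t))$ is optimal. Take the indicator of $\operatorname{Gr}\widetilde F$ as Lagrangian, and a constant $k$ so large that $U(t)=\widetilde F(t,\bar x(t))-(1,\dot{\bar x}(t))$.

The fields $(\pm1,0)$ are tame. So are $(0,\pm\phi)$ when $\phi$ is tangent to $M$, because their flows preserve the three sets on which $F$ is Lipschitz. Hence $V(t)$ is the whole space when $\bar x(t)\notin M$, and otherwise it contains $\mathbb R\times\nabla\psi(\bar x(t))^\perp$.

To verify (CQ) near a contact time $t_0$, put $\beta(t):=\langle\nabla\psi(\bar x(t)),\dot{\bar x}(t)\rangle$. If $|\beta(t)|\le c/2$, vary $v$ with $\alpha=1$. Otherwise vary $\alpha$ with $v=\dot{\bar x}(t)$. In both cases the inner products of $(0,\nabla\psi(\bar x(t)))$ with points of $U(t)$ cover $[-c/4,c/4]$. The sets $U(t)$ are convex and uniformly bounded, so the inner products with $(0,\nabla\psi(\bar x(t_0)))$ cover $[-c/8,c/8]$ for $t$ near $t_0$. This is (CQ).

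Theorem 1.1 provides $\lambda$ and an adjoint function $(p_0,p)$. A proximal normal $(w_0,w,\pi_0,\pi)$ to $\operatorname{Gr}\widetilde F$ at $(\tau,x,\alpha,\alpha v)$ has $w_0=0$, and $(w,\alpha\pi)$ is a proximal normal to $\operatorname{Gr}F$ at $(x,v)$. Thus (c) and (d), applied to $(\pm1,0)$, show that $p_0$ is constant. Applied to $(0,\pm\phi)$, they give (ii).

Condition (a) gives the maximum condition and $\langle p,\dot{\bar x}\rangle=-p_0$. This proves (i), and shows that $(\lambda,p)\ne0$. The transversality condition for $l$ follows by discarding the $\tau$-components. Finally, away from $M$ every direction is locally tame with both signs, so the local argument in the proof of Theorem 1.2, with $K=\{0\}$, gives (iii). □
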